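\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\products}{\mathcal{P}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{A Short Proof that Social Networks with Two Products\\ Are Not $\forall w$-Vulnerable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt, Markakis and Simon showed that in a social network game, offering one agent an additional product can force the network from a Nash equilibrium to a worse one, whatever profitable deviations the agents make. They also proved that this is impossible when there are only two products. We give a short proof of the latter theorem. It rests on two inequalities that compare a joint strategy with the initial equilibrium, and it constructs no new equilibrium. The same argument shows that with two products no sequence of profitable deviations triggered by the addition ends in an equilibrium that is strictly worse for everybody. Finally, we give a direct proof of their theorem on networks in which no equilibrium uses more than one product, without their assumption that there are no source nodes.
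\end{abstract}

\section{Introduction}

The Braess paradox shows that a new option can harm those to whom it is offered: after a road is opened, selfish drivers may settle on routes that are slower for all of them. Apt, Markakis and Simon \cite{AMS} found a counterpart in social networks whose agents choose products under the influence of their neighbours. They call a network \emph{$\forall w$-vulnerable} if, starting at some Nash equilibrium, the addition of one product to one node makes every improvement path end in an equilibrium that is worse for somebody and better for nobody. Their main impossibility result, Theorem~6 of \cite{AMS}, says that no network with two products is $\forall w$-vulnerable.\footnote{Theorem numbers and comparisons of proofs refer only to the arXiv version of \cite{AMS}.}

Our contribution is a simpler proof of this theorem. The proof in \cite{AMS}, the only earlier one we know of, alternates two kinds of phases of best response deviations. It tracks best responses through the phases, shows that the alternation stops, and verifies by cases, using the past moves of each node, that the outcome is an equilibrium. We need none of these steps. Instead we describe a fixed set of joint strategies in which the node that received the product is better off than at the start. A profitable deviation that leaves this set pays at most $0$, so the deviating node can abstain instead, which keeps the path in the set.

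The argument also yields a conclusion not drawn in \cite{AMS}: with two products, not even one improvement path triggered by the addition ends with everybody strictly worse off. A similar comparison with the initial equilibrium proves the other general impossibility result of that paper, Theorem~17, on networks with no source nodes and no equilibrium that uses several products. Its graph-theoretic part turns out to be unnecessary, and so does the assumption on source nodes.

The network model is due to Apt and Markakis \cite{AM} and the games to Simon and Apt \cite{SA}, who used the alternating phases to prove existence of equilibria. Raskin and Nikitenkov \cite{RN} settled the open problem of \cite{AMS} by constructing a network with three products in which the addition inevitably makes everybody strictly worse off. So the bound of two products is tight even for the strongest form of the paradox.

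Our proof draws on familiar ideas. If abstention is ranked between the two products, the game has strategic complementarities. Monotone best response dynamics in such games go back to Topkis \cite{Top}, see also \cite{KTY}, and bounding the play after a change by the old equilibrium is a theme of Echenique \cite{Ech}. Our set of joint strategies resembles a prep set of Voorneveld \cite{Voo}, which has to contain some best response rather than all of them. No result from these papers is used below.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:vul} treats networks with two products and contains the main proof. Section~\ref{sec:single} treats equilibria that use at most one product, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

The definitions follow \cite{AMS,SA}.

\subsection{Strategic games}

In a \bfe{strategic game} each player $i\in\{1,\dots,n\}$ has a set of strategies and a payoff function $p_i$ defined on \bfe{joint strategies} $s=(s_1,\dots,s_n)$. Replacing $s_i$ by $t$ gives the joint strategy $(t,s_{-i})$. This step, written $i:t$, is a \bfe{profitable deviation} if $p_i(t,s_{-i})>p_i(s)$. A strategy $t$ maximizing $p_i(t,s_{-i})$ is a \bfe{best response}, and a joint strategy admitting no profitable deviation is a \bfe{Nash equilibrium}.

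An \bfe{improvement path} is a sequence of consecutive profitable deviations that is infinite or ends in a Nash equilibrium. We say that $s'$ is \bfe{weakly worse} than $s$ if $p_i(s')\le p_i(s)$ for all $i$, with strict inequality for some $i$. It is \bfe{strictly worse} if all these inequalities are strict.

\subsection{Social networks}

A \bfe{network} $\snet=(G,\products,P,\theta)$ consists of
\begin{itemize}
\item a directed graph $G$ on the nodes $1,\dots,n$, without self loops, with edge weights $w_{ji}\in[0,1]$ that sum to at most $1$ over the edges entering any node,
\item a finite set $\products$ of \bfe{products} and a non-empty set $P(i)\subseteq\products$ for each node $i$,
\item a \bfe{threshold} $\theta(i,t)\in(0,1]$ for each node $i$ and each $t\in P(i)$.
\end{itemize}
The set $N(i)$ of \bfe{neighbours} of $i$ consists of the nodes with an edge to $i$. If it is empty, $i$ is a \bfe{source node}. An \bfe{expansion} of $\snet$ is obtained by adding one product, with a threshold, to one of the sets $P(i)$.

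\subsection{Social network games}

The players of the game $\game(\snet)$ are the nodes. Node $i$ either selects a product from $P(i)$ or abstains, a strategy denoted by $t_0$. We call $i$ a \bfe{user} of $t$ in $s$ if $s_i=t$. Abstaining always pays $0$. A product $t\in P(i)$ pays a fixed constant $c_0>0$ if $i$ is a source node, and otherwise
\[
p_i(t,s_{-i})=\sum_{j\in N(i),\ s_j=t}w_{ji}\;-\;\theta(i,t).
\]
Since the weights are non-negative, the \bfe{join the crowd} property holds:
\begin{quote}
if $t\in P(i)$ and every user of $t$ in $x$ is a user of $t$ in $y$, then $p_i(t,x_{-i})\le p_i(t,y_{-i})$.
\end{quote}
An expansion does not alter the payoffs at the old joint strategies, so we write $p_i$ in both games.

\section{Vulnerable networks}\label{sec:vul}

A network $\snet$ is $\forall w$-\bfe{vulnerable} if there are a Nash equilibrium $s$ of $\game(\snet)$ and an expansion $\snet'$ such that every improvement path from $s$ in $\game(\snet')$ ends in a Nash equilibrium that is weakly worse than $s$. Changing `every' to `some' turns $\forall$ into $\exists$, and changing `weakly' to `strictly' turns $w$ into $s$. This gives four notions, of which $\forall s$ is the strongest and $\exists w$ the weakest.

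The following example is not needed in the proofs. It shows that even with two products some paths can end badly, so a path has to be selected.

\begin{example}[$\exists w$]\label{exa:ew}
Take the cycle $1\to2\to\dots\to6\to1$ with weights $0.4$, and add the edges $2\to1$ and $6\to5$ with weights $0.3$. Let $P(1)=\{t_2\}$, $P(3)=P(6)=\{t_1\}$ and $P(2)=P(4)=P(5)=\{t_1,t_2\}$. All thresholds are $0.2$, except that $\theta(2,t_1)=0.5$ and $\theta(4,t_2)=0.1$.

The payoffs at $s=(t_2,t_2,t_0,t_0,t_1,t_1)$ are $(0.1,0.2,0,0,0.1,0.2)$. Every switch to a different product gives a negative payoff, so $s$ is a Nash equilibrium. Add $t_1$ to node $1$, with threshold $0.2$. The table lists an improvement path, with the deviating node's payoff before and after each step.
\[
\begin{array}{l|cccccc}
\text{steps 1--6} & 1:t_1 & 2:t_1 & 3:t_1 & 4:t_1 & 2:t_0 & 3:t_0\\
\text{before} & 0.1 & -0.2 & 0 & 0 & -0.1 & -0.2\\
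\text{after} & 0.2 & -0.1 & 0.2 & 0.2 & 0 & 0\\ \hline
\text{steps 7--12} & 4:t_2 & 5:t_2 & 6:t_0 & 1:t_0 & 4:t_0 & 5:t_0\\
\text{before} & -0.2 & 0.1 & -0.2 & -0.2 & -0.1 & -0.2\\
\text{after} & -0.1 & 0.2 & 0 & 0 & 0 & 0
\end{array}
\]
At the end everybody abstains. This is a Nash equilibrium that is weakly worse than $s$, so the network is $\exists w$-vulnerable. \hfill$\Box$
\end{example}

The harm is done in step 7, where a node that initially abstained adopts $t_2$, although it could have returned to $t_0$. We now show that steps of this kind are the only ones that have to be avoided.

\begin{theorem}[{\cite[Theorem 6]{AMS}}]\label{thm:main}
A network with two products is not $\forall w$-vulnerable, and hence not $\forall s$-vulnerable.
\end{theorem}

\begin{proof}
Fix a Nash equilibrium $s$ and an expansion. Name the products $t_1,t_2$ so that the expansion adds $t_1$, say to node $k$. If $s$ remains a Nash equilibrium, nobody moves and nobody loses. Otherwise $k:t_1$ is the only profitable deviation from $s$.

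Let $A$ consist of $k$ and the users of $t_1$ in $s$. Call a joint strategy $x$ \bfe{favourable} if all nodes of $A$ use $t_1$ in $x$, and all users of $t_2$ in $x$ already used it in $s$. The step $k:t_1$ yields a favourable joint strategy. For every favourable $x$, the join the crowd property and the choice of $s$ give
\begin{align}
p_i(t,x_{-i})&\le p_i(t,s_{-i})\le p_i(s) &&\text{for all $i$ and all strategies $t\ne t_1$ of $i$,}\label{eq:upper}\\
p_i(x)&\ge p_i(t_1,s_{-i})\ge p_i(s) &&\text{for all $i\in A$,}\label{eq:lower}
\end{align}
and the last inequality is strict for $i=k$. So no favourable $x$ is weakly worse than $s$, and it suffices to continue the path through favourable joint strategies.

Suppose that a profitable deviation of node $i$ leads from a favourable $x$ to a joint strategy that is not favourable. By \eqref{eq:upper} and \eqref{eq:lower}, $i\notin A$. So $i$ switches to $t_2$ and $s_i$ is neither $t_1$ nor $t_2$, that is, $s_i=t_0$. By \eqref{eq:upper},
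\[
p_i(x)<p_i(t_2,x_{-i})\le p_i(s)=0 .
\]
Hence $i:t_0$ is profitable as well, and its outcome is favourable. By always taking this step instead, we obtain an improvement path that does not end in an equilibrium weakly worse than $s$.
\end{proof}

If nobody abstains in $s$, no step has to be replaced. This strengthens the second assertion of the theorem.

\begin{corollary}\label{cor:es}
A network with two products is not $\exists s$-vulnerable.
\end{corollary}

\begin{proof}
Suppose that after an expansion some improvement path leads from a Nash equilibrium $s$ to a strictly worse equilibrium $s'$. Then $p_i(s)>p_i(s')\ge0$ for all $i$, so nobody abstains in $s$. In the above proof we saw that the first step yields a favourable joint strategy and that only a node with $s_i=t_0$ can destroy this property. So $s'$ is favourable and $p_k(s')>p_k(s)$, a contradiction.
\end{proof}

Theorem~\ref{thm:main} does not require the selected path to be finite, since an infinite path also refutes $\forall w$-vulnerability. The proof in \cite{AMS} does produce a finite one. For completeness we recover this additional fact by the classical monotonicity argument, see \cite{Top}, which also underlies the phases of \cite{AMS}.

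\begin{note}
In the setting of the proof of Theorem~\ref{thm:main}, suppose that $k:t_1$ is profitable. Then every improvement path from $s$ in which all deviations are to best responses has at most $2n$ steps and ends in a favourable Nash equilibrium.
\end{note}

\begin{proof}
Order the strategies by $t_2<t_0<t_1$. The first step, $k:t_1$, goes up. As long as all steps go up, what $t_1$ would pay a node does not fall, and what $t_2$ would pay does not rise. The current strategy of a node was a best response at its last move, or at $s$ if it has not moved, so it is still at least as good as any lower strategy. Hence the next step goes up too. So each node moves at most twice, and upward steps keep a joint strategy favourable.
\end{proof}

\section{Networks without multiple product equilibria}\label{sec:single}

We now allow any number of products. A \bfe{multiple product} equilibrium is a Nash equilibrium in which at least two products have users. For networks without source nodes the next result is Theorem~17 of \cite{AMS}, where it is approached through minimal self sustaining strongly connected subgraphs. The end of that proof contains the observation that all deviations are to the product already in use. This observation is enough by itself.

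\begin{theorem}\label{thm:single}
Let $\snet$ be a network, with or without source nodes, such that $\game(\snet)$ has no multiple product equilibrium. Then $\snet$ is not $\exists w$-vulnerable.
\end{theorem}

\begin{proof}
Fix a Nash equilibrium $s$ and add a product $t$ to a node $k$. As before we may assume that $p_k(t,s_{-k})>p_k(s)\ge0$. Then $k$ is not a source node, since those already receive $c_0$ in $s$. So some neighbour of $k$ uses $t$ in $s$, and by the hypothesis no other product has a user in $s$.

We claim that each step of each improvement path from $s$ is a switch from $t_0$ to $t$. Such steps lower nobody's payoff, so the theorem follows. Suppose the claim holds for the steps leading from $s$ to $x$. A strategy $u\ne t$ of a node $i$ is either $t_0$ or a product with no users in $s$ or in $x$. Therefore
\[
p_i(u,x_{-i})=p_i(u,s_{-i})\le p_i(s)\le p_i(x).
\]
So the next step, if there is one, is a switch to $t$, necessarily from $t_0$.
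\end{proof}

\section{Conclusions}\label{sec:conc}

Theorems~6 and~17 of \cite{AMS} both follow by comparing the current payoffs with those in the initial equilibrium. For two products this also determines the status of all four notions of vulnerability. The notions $\forall s$, $\forall w$ and $\exists s$ are excluded by Theorem~\ref{thm:main} and Corollary~\ref{cor:es}, while $\exists w$ occurs by Example~\ref{exa:ew}.

The proof of Theorem~\ref{thm:main} does not refer to the graph, the weights or the thresholds. It therefore applies to any game with two products that has the join the crowd property and in which every player can abstain for a payoff of $0$.

\end{document}
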